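# On the merging of recursive estimators of the location and of the size of the mode of a probability density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive estimators of the location and of the size of the mode absorb the observations one at a time into a small state. We ask what happens when the recursion is run by divide and conquer, the state of each block of observations being computed from the states of its two halves. For $\beta$-Hölder densities on $\mathbb R^d$, $\beta\ge2$, with a nondegenerate mode, we determine the minimax rates as functions of the size of the state, up to logarithmic factors. With polylogarithmic states, the usual rates are attainable if and only if $(\beta-2)(d-2)\ge4$. Otherwise their denominator $2\beta+d$ is replaced by a root of a quadratic equation. For $\beta=2$ and $d=1$, the rate $n^{-1/5}$ becomes $n^{-(3-2\sqrt2)}$.

*2020 Mathematics Subject Classification:* 62G07, 62L20, 62C20.

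*Key words:* Location and size of the mode, recursive estimation, mergeable summaries, minimax rates.

## 1. Introduction

Stochastic approximation makes it possible to estimate the mode of a density without storing the sample. Consider independent observations $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^d$, whose mode has location $\theta$ and size $\mu=f(\theta)$. Given a kernel $K$, bandwidths $h_i$ and stepsizes $\gamma_i$, Tsybakov [15] estimates $\theta$ by

$$\theta_i=\theta_{i-1}+\gamma_ih_i^{-(d+1)}\nabla K\big((\theta_{i-1}-X_i)/h_i\big).\tag{1}$$

Djeddour, Mokkadem and Pelletier [8] add the companion

$$\mu_i=(1-\gamma_i)\mu_{i-1}+\gamma_i\tilde h_i^{-d}K\big((\theta_{i-1}-X_i)/\tilde h_i\big),\tag{2}$$

and obtain joint limit laws for the pair and for its averages when $f$ has three derivatives.

These algorithms need little memory because they examine $X_i$ only around $\theta_{i-1}$, a point computed from all the earlier observations. This also makes them sequential. By contrast, a mean can be computed on the two halves of a sample separately, and the two results merged. The aim of this paper is to find out whether the location and the size of the mode can be estimated in that way, and at what cost.

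For densities of smoothness $\beta\ge2$, the unconstrained minimax rates are $n^{-(\beta-1)/(2\beta+d)}$ for $\theta$ and $n^{-\beta/(2\beta+d)}$ for $\mu$ (see [10], [15], and the discussion in [7]). Set

$$\kappa=4-(\beta-2)(d-2),\qquad \nu=\beta+d+\sqrt{\beta^2+d\max\{\kappa,0\}}.\tag{3}$$

We construct states of polylogarithmic size which yield the rates

$$n^{-(\beta-1)/\nu}\quad\text{and}\quad n^{-\beta/\nu},$$

in whatever prescribed order adjacent blocks are merged. We then prove that, when blocks of equal length are merged, no states of this size do better by more than a logarithmic factor. Thus merging is free exactly when $\kappa\le0$. For the smoothness $\beta=3$ of [8], it is free in dimension $d\ge6$, and it costs a power of $n$ in dimensions $1$ to $5$. We also obtain the optimal rates for all larger states.

The following heuristic explains the exponent. Suppose that a block of $s$ observations can work at the bandwidth $s^{-1/\nu}$. It then confines $\theta$ to a window of volume $s^{-d(\beta-1)/\nu}$. Later merges will need its data at a finer bandwidth $h$, anywhere in this window. There are about $s^{-d(\beta-1)/\nu}\min\{s,h^{-d}\}$ occupied cells of side $h$ in the window. If $\kappa>0$, this number peaks at $s=h^{-d}$, and a small state forces us to thin the data by the peak value. The usual sample size $h^{-(2\beta+d)}$ is multiplied accordingly, which gives

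$$\nu=2\beta+2d-d^2(\beta-1)/\nu.\tag{4}$$

Mergeable states were studied in computer science by Feldman et al. [9] and Agarwal et al. [3]. In particular, [9] shows that merging can be weaker than sequential processing for problems with a promise on the input. The most frequent element of a discrete data set held by a network is considered in [11], and the influence of the shape of a network on testing in [14]. In statistics, the averaging of nonstandard estimators is analysed in [5]. Minimax rates for estimating a whole function from messages sent directly to a centre are given in [1], [6], [13] and [16]. The last of these treats any number of observations per machine, and exhibits the two regimes, sparse and dense, seen in the heuristic. We know of no earlier minimax result for the mode of a density under repeated merging.

Our construction borrows the idea of zooming in on the mode from [4] and [7]. It is also close in spirit to the one-round method of [12] for convex losses, where each machine reports at several resolutions around its own estimate. The lower bound starts from a standard inequality, by which a short message is informative about few places (see [2], [6]). The new difficulty is that the relevant place is the mode, which moves with $f$, and which every block partly learns from its sub-blocks. We handle this by a rank argument involving complex perturbations of $f$, and by an induction over the scales.

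The main results are stated in Section 2. Section 3 gathers the preliminary results, which are proved in Section 4. The main results are proved in Section 5.

## 2. Assumptions and main results

We write $|\cdot|$ for the maximum norm on $\mathbb R^d$ or $\mathbb C^d$, and set $Q=[-1,1]^d$. The standard Gaussian density is $\varphi$. Fix $\beta\ge2$ and let $\ell=\lceil\beta\rceil-1$. The norm $\|f\|_\beta$ is the sum of the uniform norms of the partial derivatives of order at most $\ell$ and of the $(\beta-\ell)$-Hölder seminorms of those of order $\ell$.

Given $L,\lambda>0$, let $\mathcal F$ be the class of densities satisfying the following assumptions.

**(H1)** $\|f\|_\beta\le L$.

**(H2)** There exists $\theta\in Q$ such that $f(\theta)-f(x)\ge\lambda\min\{|x-\theta|^2,4\}$ for all $x\in\mathbb R^d$.

Secondary modes are allowed. The letters $c,C,C_0,C_1$ denote positive constants depending only on $\beta,d,L,\lambda$.

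**Definition 1.** *A bracketing is a binary tree whose nodes, called blocks, are intervals of $\{1,\dots,n\}$. The root is $\{1,\dots,n\}$, the leaves are the singletons, and every block $I$ which is not a leaf is the disjoint union of its children $I'$ and $I''$. A $b$-bit recursion on it consists of states*

$$Z_{\{i\}}=\Phi_{\{i\}}(X_i),\qquad Z_I=\Phi_I(Z_{I'},Z_{I''}),$$

*each with at most $2^b$ values, and of an estimator $(\hat\theta,\hat\mu)$ which is a function of the state of the root. All these measurable maps may depend on $n$, on the block, and on a common random seed independent of the sample.*

The *sequential* bracketing has the inner blocks $\{1,\dots,i\}$; it is the one followed by (1) and (2). When $n$ is a power of $2$, the *balanced* bracketing splits each block into equal halves. We measure states in bits because one real number could encode the whole sample.

Set $\nu_0=2\beta+d$, so that $\kappa=\nu_0-d(\beta-1)$. The first statement only serves as a benchmark: as [15] and [8] suggest, small states are harmless on the sequential bracketing.

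**Proposition 1.** *For $n\ge3$, there is a recursion with $C(\log n)^{2d+2}$ bits on the sequential bracketing such that, for all $f\in\mathcal F$,*
$$\mathbb E|\hat\theta-\theta|\le Cn^{-(\beta-1)/\nu_0},\qquad \mathbb E|\hat\mu-\mu|\le Cn^{-\beta/\nu_0}.$$

To state the theorems, we need one more notation. If $\kappa>0$, set $a_0=0$ and

$$\nu_{i+1}=2\beta+2d-\frac{d^2(\beta-1)}{\nu_i},\qquad a_{i+1}=1+\frac{d(\beta-1)}{\nu_i}\,a_i.\tag{5}$$

For real $s,b\ge1$, define

$$H_b(s)=\begin{cases}\sup_{i\ge0}\,(s\,b^{a_i})^{-1/\nu_i}&\text{if }\kappa>0,\\ s^{-1/\nu_0}&\text{if }\kappa\le0.\end{cases}\tag{6}$$

**Theorem 1.** *Let $n\ge3$ and $b\ge1$. On every bracketing there is a recursion with $C_0b(\log n)^{2d+2}$ bits such that, for all $f\in\mathcal F$,*

$$\mathbb E|\hat\theta-\theta|\le CH_b(n)^{\beta-1},\qquad \mathbb E|\hat\mu-\mu|\le CH_b(n)^{\beta}.$$

*It uses no seed, and $\Phi_I$ does not depend on the rest of the bracketing.*

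For the converse, the class must not be too small.

**(H3)** $L>\|\varphi\|_\beta$ and $\lambda\le\varphi(0)/8$.

**Theorem 2.** *Assume* (H3), *and let $n$ be a sufficiently large power of $2$. For every $b\ge1$, every $b$-bit recursion on the balanced bracketing satisfies*

$$\sup_{f\in\mathcal F}\mathbb P\left(|\hat\theta-\theta|\ge\frac{H_b(n)^{\beta-1}}{(\log n)^C}\right)\ge\frac13,\qquad \sup_{f\in\mathcal F}\mathbb P\left(|\hat\mu-\mu|\ge\frac{H_b(n)^{\beta}}{(\log n)^C}\right)\ge\frac13 .$$

**Remark 1.** The proof uses only infinitely differentiable, strongly log-concave densities which tend to $\varphi$ in the norm $\|\cdot\|_\beta$. The loss is therefore not due to secondary modes, and it persists under the unimodality condition of [8].

Let $R_\theta(n,b)$ and $R_\mu(n,b)$ be the minimax mean absolute errors over $\mathcal F$ of the $b$-bit recursions on the balanced bracketing.

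**Corollary 1.** *Assume* (H3). *Let $n\to\infty$ along the powers of $2$, with $b\ge C_0(\log n)^{2d+2}$.*

1. *Up to powers of $\log n$, $R_\theta(n,b)$ equals $H_b(n)^{\beta-1}$ and $R_\mu(n,b)$ equals $H_b(n)^\beta$.*
2. *If $b=n^{o(1)}$, then $R_\theta(n,b)=n^{-(\beta-1)/\nu+o(1)}$ and $R_\mu(n,b)=n^{-\beta/\nu+o(1)}$.*
3. *If $\kappa>0$ and $b=n^\gamma$ with $\gamma>0$, the exponents are those of the unconstrained problem if and only if $\gamma\ge d\kappa/(2\beta+d)^2$.*

**Remark 2.** For $\beta=2$, the denominator $d+4$ becomes $\nu=(1+\sqrt{d+1})^2$ in every dimension. For $\beta=3$ and $d\le5$, the denominator $d+6$ becomes $d+3+\sqrt{9+6d-d^2}$. On the line, the rate $n^{-2/7}$ of algorithm (1) thus becomes $n^{-2/(4+\sqrt{14})}$, and about $n^{5/49}$ bits are needed to restore it.

**Remark 3.** The construction uses the values of $n,\beta,L,\lambda$. When $\kappa>0$, it also uses the position of each observation in the sample. We do not determine the optimal powers of $\log n$.

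## 3. Some preliminary results

From now on, $B=\lceil(\log n)^2\rceil$, $h_j=2^{-j}$, and $H=H_b$.

### 3.1. On the bandwidths and on estimation from cell counts

For $0<h\le1$, set $S(h)=\sup_ih^{-\nu_i}b^{-a_i}$ if $\kappa>0$, and $S(h)=h^{-\nu_0}$ otherwise. Set also

$$V(s)=H(s)^{d(\beta-1)},\qquad \pi(h)=h^{-\nu_0}/S(h)\in(0,1].$$

These are the three quantities of the heuristic: the sample size needed at bandwidth $h$, the volume of the window of a block of length $s$, and the fraction of the data which is kept.

**Lemma 1.** *The function $S$ is a decreasing bijection from $(0,1]$ onto $[1,\infty)$, its inverse is $H$, and*

$$u^{\nu_0}S(h)\le S(h/u)\le u^{\nu}S(h)\qquad(u\ge1).\tag{7}$$

*If $\kappa>0$, then $\nu_i$ increases to $\nu$, $0\le a_i\le\nu_0/\kappa$, the function $sV(s)$ is nondecreasing, and*

$$\pi(h)=\min\{1,\ bh^d/V(h^{-d})\},\tag{8}$$

$$\min\{1,\ s/S(h)\}\,V(s)\le h^{d(\beta-1)}\qquad(s\ge1).\tag{9}$$

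The *cell* of mesh $h$ and index $z\in\mathbb Z^d$ is $h(z+[0,1)^d)$. Let $f_z$ be the mean value of $f$ on it. With the function $K$ of the next lemma, we say that this cell is *near* a set $D$ if the support of $K(\cdot/h-z)$ meets $D$.

**Lemma 2.** *There is a smooth compactly supported function $K$ with the following property. Let $f\in\mathcal F$, $0<h\le1$, $E\ge1$, and let $D\subset Q$ be a closed box containing $\theta$. Assume that, for the cells near $D$,*

$$|\hat f_z-f_z|\le Eh^\beta(1+|z-\theta/h|)^{1/2}.\tag{10}$$

*Let $\hat\theta$ be a maximizer on $D$ of $\hat f(x)=\sum_z\hat f_zK(x/h-z)$, and let $\hat\mu=\hat f(\hat\theta)$. Then*
$$|\hat\theta-\theta|\le C_1E^2h^{\beta-1},\qquad|\hat\mu-\mu|\le C_1E^2h^\beta.$$

### 3.2. On the information carried by a state

Here we fix a $b$-bit recursion without seed on the balanced bracketing, and $n$ is large.

An *intensity* is a function $G=\varphi e^W$, where $W$ is bounded, measurable and complex-valued. It is *proper* if $W$ is real and $G\le1$. On the space $\bigsqcup_{r\ge0}(\mathbb R^d)^r$ of finite sequences, consider the complex measure with density

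$$e^{-B\int G}\,\frac{B^r}{r!}\,G(x_1)\cdots G(x_r).$$

Its total mass is $1$. If $G$ is proper, it is the law of a Poisson process of intensity $BG$, listed in random order.

Give each leaf such a sequence, and let it use the first term as its observation, or the origin if the sequence is empty. For a block $I$, let $P^I_G$ be the product of these measures over the leaves of $I$, and let $p^I_G$ be its image under $Z_I$. For $F$ proper, set

$$\|p^I_G\|_1=\sum_y|p^I_G(y)|,\qquad \chi_I^2(G\mid F)=\sum_y\frac{|p^I_G(y)-p^I_F(y)|^2}{p^I_F(y)}.$$

The values $y$ with $p^I_\varphi(y)=0$ have mass zero under every intensity and are always omitted. The others have positive mass under every proper intensity.

Fix $0<t\le B^{-2}$, and set

$$w_j=th_j,\qquad s_j=h_j^{-d}=2^{jd}.$$

We only consider levels $j\ge0$ with $s_j\le n$ and $w_j\ge1/n$. A *$j$-bump at $x$* is a measurable complex function $g$ with $|g|\le w_j^\beta$, which vanishes outside the cube $\{|\cdot-x|\le w_j\}$. For a block of length $s_j$, define

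$$\Gamma_I(F,x)=\sup\{\chi_I^2(Fe^g\mid F):\ g\text{ is a }j\text{-bump at }x\}.$$

For such a block and such a bump, put $\xi=dP^I_{Fe^g}/dP^I_F-1$. Then

$$1+\xi=\exp\Big(\sum g(x')-Bs_j\int F(e^g-1)\Big),$$

where the sum runs over all the points $x'$ given to the leaves of $I$. Under $P_F^I$, the number $N$ of these points in the cube of $g$ is a Poisson variable with mean at most $B(2t)^d\le1/2$. Since $w_j^\beta\le1/B$, we get

$$|\xi|\le w_j^\beta(N+1)e^{(N+1)/B}.\tag{11}$$

In particular $\mathbb E|\xi|^3\le C$, and Jensen's inequality gives

$$\Gamma_I(F,x)\le Cw_j^{2\beta}.\tag{12}$$

The next lemma is a version of the standard inequality mentioned in the introduction (compare [6] and [2, Lemma 1.7]). It concerns one fixed intensity.

**Lemma 3.** *Let $F$ be proper and $|I|=s_j$. Let $g_1,\dots,g_M$ be $j$-bumps whose cubes are disjoint, and set $\Psi(y)=\big(p^I_{Fe^{g_m}}(y)-p^I_F(y)\big)_{m\le M}\in\mathbb C^M$. Then*

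$$\frac{\|\Psi(y)\|_2^2}{p^I_F(y)}\le CbB^3w_j^{2\beta}\,p^I_F(y)+r(y),$$

*where $r\ge0$ and $\sum_yr(y)\le CMe^{-B}$.*

We shall need to change the intensity together with the bump. This cannot be done in general, because a block which recognizes the intensity knows where to look. The following condition excludes that possibility.

**Definition 2.** *Let $F_v=F_0e^{v^T\psi}$, $v\in\mathbb C^d$, where $\psi:\mathbb R^d\to\mathbb R^d$ is bounded and measurable and $F_v$ is proper for $v\in Q$. A block $I$ of length $s_j$ is blind to this family if $\|p^I_{F_ve^g}\|_1\le8$ for all $v\in\mathbb C^d$ with $|v|\le2$ and all $j$-bumps $g$, at any point.*

**Lemma 4.** *Let $I$, of length $s_j$, be blind to $(F_v)$. Let $M\le n$, let $g_1,\dots,g_M$ be $j$-bumps whose cubes are disjoint, and let $v_1,\dots,v_M\in Q$. Then*

$$\sum_{m=1}^M\chi_I^2\big(F_{v_m}e^{g_m}\mid F_{v_m}\big)\le CbB^{d+3}w_j^{2\beta}.$$

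The last lemma will give the blindness of a block from information bounds on its sub-blocks.

**Lemma 5.** *Let $F$ be proper, $l<j$ and $|I|=s_j$. Assume that $\sum_{I'}\Gamma_{I'}(F,x)\le1$, where $I'$ runs over the sub-blocks of $I$ of length $s_l$. Then $\|p^I_{Fe^{g'+g}}\|_1\le8$ for every $l$-bump $g'$ at $x$ and every $j$-bump $g$ at any point.*

## 4. Proof of the preliminary results

### 4.1. Proof of Lemma 1

The case $\kappa\le0$ is immediate, so let $\kappa>0$. We have $\nu_1-\nu_0=d\kappa/\nu_0>0$, and the map defining $\nu_{i+1}$ is increasing and bounded above. Hence $\nu_i$ increases to a root of (4). These roots are $\beta+d\pm\sqrt{\beta^2+d\kappa}$, and only $\nu$ exceeds $\nu_0$. The bound on $a_i$ follows from $a_{i+1}\le1+(1-\kappa/\nu_0)a_i$.

Inequality (7) holds for each term of the supremum defining $S$. Since $S(1)=1$, it shows that $S$ is a decreasing bijection. Moreover, $S(h)\le s$ is equivalent to $H(s)\le h$, so $H$ is its inverse.

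Since $d(\beta-1)<\nu_i$, the function $sV(s)$ is a supremum of increasing functions. We also have $V(S(h))=h^{d(\beta-1)}$. Thus (9) follows from the monotonicity of $sV(s)$ when $s\le S(h)$, and from that of $V$ when $s\ge S(h)$. Finally, by (5),

$$b^{-1}h^{-2\beta-2d}\,V(h^{-d})=\sup_{i\ge0}h^{-\nu_{i+1}}b^{-a_{i+1}}.$$

The maximum of this quantity and $h^{-\nu_0}$ is $S(h)$, which gives (8). ∎

### 4.2. Proof of Lemma 2

Suppose first that $d=1$. A polynomial $P$ of degree at most $\ell$ is determined by its integrals $P_i$ over $[i,i+1)$, $0\le i\le\ell$: if they all vanish, then $P$ has $\ell+1$ zeros. So there are polynomials $q_i$ such that $P(x)=\sum_{i=0}^\ell P_{y+i}\,q_i(x-y)$ for every integer $y$.

Choose a smooth compactly supported $\omega$ whose integer translates sum to $1$, and set $K(x)=\sum_{i=0}^\ell(\omega q_i)(x+i)$. Then $P=\sum_zP_zK(\cdot-z)$. In dimension $d$, the tensor product of this function has the same reproducing property.

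We apply this property, at mesh $h$, to the Taylor polynomial of $f$ at a point $x\in D$. With (H1) and (10), it gives

$$|\hat f(x)-f(x)|+h|\nabla\hat f(x)-\nabla f(x)|\le CEh^\beta(1+|x-\theta|/h)^{1/2}.$$

Put $u=|\hat\theta-\theta|/h$. By (H2), the inequality $\hat f(\hat\theta)\ge\hat f(\theta)$ and the convexity of $D$,

$$\lambda|\hat\theta-\theta|^2\le(f-\hat f)(\theta)-(f-\hat f)(\hat\theta)\le CEh^{\beta-1}(1+u)^{1/2}|\hat\theta-\theta|.$$

As $\beta\ge2$, this implies $u\le CE(1+u)^{1/2}$, and hence $(1+u)^{1/2}\le CE$. The bound on $\hat\theta$ follows. The bound on $\hat\mu$ follows from $(\hat f-f)(\theta)\le\hat\mu-\mu\le(\hat f-f)(\hat\theta)$. ∎

### 4.3. Proof of Lemma 3

We work under $P^I_F$ and write $p=p^I_F$. The variables $\xi_m$ associated with the $g_m$ are independent and centred, and $\Psi(y)_m=\mathbb E[\xi_m1_{\{Z_I=y\}}]$.

Let $N_m$ be the number of points in the cube of $g_m$. Let $\xi'_m$ be $\xi_m1_{\{N_m\le B\}}$ minus its mean, and let $\xi''_m=\xi_m-\xi'_m$. By (11),

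$$|\xi'_m|\le\sigma:=CBw_j^\beta,\qquad \mathbb E|\xi''_m|^2\le Ce^{-B}.$$

Write $\Psi=\Psi'+\Psi''$ accordingly. Jensen's inequality gives $\sum_y\|\Psi''(y)\|_2^2/p(y)\le CMe^{-B}$.

Now let $T=\sum_m\alpha_m\operatorname{Re}\xi'_m$, where $\alpha$ is a real vector of Euclidean norm $1$. For $u>0$, Jensen's inequality and Hoeffding's lemma give

$$u\,\mathbb E[T\mid Z_I=y]\le\log\frac{\mathbb Ee^{uT}}{p(y)}\le\frac{u^2\sigma^2}2+\log\frac1{p(y)}.$$

Optimizing in $u$ and $\alpha$, and treating the imaginary parts in the same way, we obtain

$$\|\Psi'(y)\|_2^2\le4\sigma^2p(y)^2\log(1/p(y)).$$

To conclude, use $p\log(1/p)\le(b+B)p+e^{-b-B}$, the bound $\sigma\le C$, and the fact that $y$ takes at most $2^b$ values. ∎

### 4.4. Proof of Lemma 4

Write $p_v=p^I_{F_v}$ and $\Psi_v(y)=\big(p^I_{F_ve^{g_m}}(y)-p_v(y)\big)_{m\le M}$. These are entire functions of $v$. The sum to be bounded is

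$$\sum_{m,y}\frac{x_m(y)^2}{p_{v_m}(y)},\qquad\text{where }x_m(y)=|\Psi_{v_m}(y)_m|.$$

For each $y$, it involves the diagonal of the matrix with rows $\Psi_{v_m}(y)$. Lemma 3 controls these rows, and we now show that they almost lie in a space of small dimension.

Let $\bar p(y)$ and $\bar\Psi(y)$ be the averages of $|p_v(y)|$ and $\|\Psi_v(y)\|_2$ over the torus on which all the coordinates of $v$ have modulus $2$. Blindness gives $\sum_y\bar p(y)\le8$ and $\sum_y\bar\Psi(y)\le16M$. By Cauchy's formula,

$$p_v(y)\le2^d\,\bar p(y)\qquad(v\in Q),\tag{13}$$

and the coefficient of $v^\alpha$ in the Taylor series of $\Psi_v(y)$ has norm at most $2^{-(\alpha_1+\dots+\alpha_d)}\bar\Psi(y)$.

Let $\Pi_y$ be the orthogonal projection of $\mathbb C^M$ onto the span of the coefficients with $\alpha\in\{0,\dots,B-1\}^d$. For $v\in Q$, the distance from $\Psi_v(y)$ to this span is at most $\delta(y)=C2^{-B}\bar\Psi(y)$. If $(e_m)$ is the canonical basis, we therefore have

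$$x_m(y)\le\|\Psi_{v_m}(y)\|_2\,\|\Pi_ye_m\|_2+\delta(y),\qquad \sum_m\|\Pi_ye_m\|_2^2=\operatorname{rank}\Pi_y\le B^d.\tag{14}$$

Consider first the pairs $(m,y)$ with $x_m(y)>2\delta(y)$. We apply Lemma 3 to each $F_{v_m}$, and call $r_m$ the remainder. By (13) and (14), these pairs contribute at most

$$4\sum_{m,y}\|\Pi_ye_m\|_2^2\Big(CbB^3w_j^{2\beta}\,\bar p(y)+r_m(y)\Big)\le CbB^{d+3}w_j^{2\beta}+CM^2e^{-B}.$$

For the other pairs, note that $\sum_yx_m(y)^3/p_{v_m}(y)^2\le C$, by Jensen's inequality and (11). By the Cauchy–Schwarz inequality, they contribute at most

$$\sum_m\Big(\sum_y2\delta(y)\Big)^{1/2}\Big(\sum_y\frac{x_m(y)^3}{p_{v_m}(y)^2}\Big)^{1/2}\le CM^{3/2}2^{-B/2}.$$

Since $M\le n$ and $B\ge(\log n)^2$, both error terms are smaller than $n^{-2\beta}\le w_j^{2\beta}$ for large $n$. ∎

### 4.5. Proof of Lemma 5

Fix a sub-block $I'$ of length $s_l$. For an intensity $G$, put $\Lambda_G=dP^{I'}_G/dP^{I'}_F$ and $A_G=\sqrt{Bs_l}\,(G-F)/\sqrt F\in L^2(\mathbb R^d)$. Summing over the number of points gives

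$$\mathbb E\big[\Lambda_G\overline{\Lambda_{G'}}\big]=\exp\langle A_G,A_{G'}\rangle .$$

Consequently, if $A_G$ and $A_{G'}$ have norm at most $1$,

$$\mathbb E|\Lambda_G-\Lambda_{G'}|^2=\sum_{r\ge1}\frac{\|A_G^{\otimes r}-A_{G'}^{\otimes r}\|_2^2}{r!}\le\|A_G-A_{G'}\|_2^2\sum_{r\ge1}\frac{r^2}{r!}.$$

Take $G=Fe^{g'+g}$ and $G'=Fe^{g'}$. The squared norms of $A_G$ and $A_{G'}$ are at most $CBt^d\le1$. Hence, for large $n$,

$$\mathbb E|\Lambda_G-\Lambda_{G'}|^2\le CBs_lw_j^d\le s_l/s_j.$$

Conditional expectation given $Z_{I'}$ is a contraction of $L^2$, so that $\chi^2_{I'}(G\mid F)\le2\Gamma_{I'}(F,x)+2s_l/s_j$. The sum of these quantities over $I'$ is at most $4$.

As $p^{I'}_G$ has total mass $1$, the Cauchy–Schwarz inequality gives

$$\|p^{I'}_G\|_1^2\le\sum_y\frac{|p^{I'}_G(y)|^2}{p^{I'}_F(y)}=1+\chi^2_{I'}(G\mid F).$$

Finally, $Z_I$ is a function of the states $Z_{I'}$. Thus $p^I_G$ is an image of the product of the $p^{I'}_G$, and $\|p^I_G\|_1\le e^2<8$. ∎

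## 5. Proof of the main results

### 5.1. Proof of Theorem 1

**5.1.1. Construction of the recursion.** Let $J$ be the largest integer with $S(h_J)\le n$. Then $h_J<2H(n)$ and $h_J^{-\nu_0}\le n$.

For each $j\le J$, we colour the cells of mesh $h_j$ and the indices $1,\dots,n$. Let $q_j$ be the largest integer with $2^{dq_j}\le1/\pi(h_j)$. The colour of the cell of index $z$ is $z$ modulo $2^{q_j}$, coordinatewise.

Cut the indices into consecutive runs of length $N_j=\lfloor h_j^{-\nu_0}\rfloor$, numbered from $0$. Write the number of a run in base $2^d$, with digits $\varepsilon_0,\varepsilon_1,\dots$ starting from the least significant, and identify the digits with the elements of $\{0,1\}^d$. The indices of the run receive the colour

$$\sum_{r=0}^{q_j-1}2^{q_j-1-r}\varepsilon_r.$$

This is van der Corput's reversal of digits. Its purpose is to spread the colours of neighbouring runs evenly in space.

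For a block $I$, let $n_{I,j,z}$ be the number of indices of $I$ which have the colour of the cell $z$. Let $T_{I,j,z}$ count those for which $X_i$ lies in that cell. These counts add up when blocks are merged. The colouring of the indices has period $2^{dq_j}N_j\le S(h_j)$, so

$$n_{I,j,z}\,h_j^{\nu_0}\ge\frac{|I|}{2S(h_j)}\qquad\text{if }|I|\ge S(h_j).\tag{15}$$

In this case, set $\hat f_{I,j,z}=T_{I,j,z}/(n_{I,j,z}h_j^d)$.

The state of $I$ consists of a box $D_I\subset Q$ with corners in $n^{-1}\mathbb Z^d$, and of the list of the nonzero counts $T_{I,j,z}$, $j\le J$, of the cells near $D_I$. A leaf has $D_I=Q$. Two states are merged as follows.

1. Set $D=D_{I'}\cap D_{I''}$, and add the counts of the cells near $D$.
2. If $|I|<B$, set $D_I=D$. Otherwise, let $j(I)$ be the largest $j$ with $S(h_j)\le|I|/B$, and compute the maximizer $\hat\theta_I$ of Lemma 2 on $D$ at mesh $h_{j(I)}$. Let $D_I$ be the smallest box with corners in $n^{-1}\mathbb Z^d$ containing $D\cap\{|x-\hat\theta_I|\le C_1h_{j(I)}^{\beta-1}\}$.
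3. Discard the counts of the cells which are not near $D_I$.

At the root, we output the estimators of Lemma 2 on the final box at mesh $h_J$, with $\hat\mu$ truncated to $[0,L]$. If a box is empty, or if a list exceeds the allowed size, a failure symbol is passed on to the root and the output is $(0,0)$. We first study the procedure without the size limit.

**5.1.2. The boxes.** For $|I|\ge S(h_j)$ and $u\ge1$, Bernstein's inequality and (15) give

$$\mathbb P\big(|\hat f_{I,j,z}-f_z|>uh_j^\beta\big)\le2\exp\big(-cu|I|/S(h_j)\big).\tag{16}$$

Outside an event of probability at most $Cn^2e^{-cB}$, condition (10) therefore holds with $E=1$ for every block with $|I|\ge B$ and every cell of mesh $h_{j(I)}$ near $Q$. By Lemma 2 and induction from the leaves, every $D_I$ then contains $\theta$.

Put $s=|I|$. By (7), $h_{j(I)}\le2B^{1/\nu_0}H(s)$. The rounding error $1/n$ is at most $h_J^{\beta-1}$. Hence

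$$D_I\subset\{x:\ |x-\theta|\le CB\,H(s)^{\beta-1}\}.\tag{17}$$

This also holds when $s<B$, since $H(s)\ge s^{-1/\nu_0}$.

**5.1.3. The size of the states.** Fix $I$ and $j$, and write $s=|I|$ and $h=h_j$. Let $\mathcal Z$ be the nonrandom set of the cells of mesh $h$ which are near the cube in (17) and whose colour occurs in $I$.

Let $r\ge0$ be the smallest integer with $2^{dr}N_j\ge s$. Group the runs according to their digits $\varepsilon_r,\varepsilon_{r+1},\dots$. The block $I$ meets at most two groups. Within a group, all the colours are congruent modulo $\Delta=2^{\max\{q_j-r,0\}}$. Thus $\mathcal Z$ lies in at most two cosets of $\Delta\mathbb Z^d$. By the definitions of $q_j$ and $r$,

$$\Delta^{-d}\le C\pi',\qquad\text{where }\pi'=\max\big\{\pi(h),\ \min\{1,s/S(h)\}\big\}.$$

It follows that $\#\mathcal Z\le CB^d\big(1+\pi'V(s)h^{-d}\big)$. We claim that

$$\pi'\,V(s)\min\{s,h^{-d}\}\le b.\tag{18}$$

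If $\kappa\le0$, this follows from $sV(s)\le1$. If $\kappa>0$, the monotonicity of $V$ and of $sV(s)$ gives $V(s)\min\{s,h^{-d}\}\le h^{-d}V(h^{-d})$. So (8) takes care of the first term in $\pi'$. The second term contributes at most $h^{d(\beta-2)}\le1$, by (9). This proves (18), and hence

$$\#\mathcal Z\cdot\min\{1,sh^d\}\le CbB^d.$$

If $sh^d\ge1$, there are at most $CbB^d$ cells in $\mathcal Z$. Otherwise, the number of observations of $I$ in these cells is binomial, with mean at most $Lsh^d\,\#\mathcal Z\le CbB^d$. By Chernoff's bound, it is at most $CbB^d$, for a larger $C$, with probability at least $1-e^{-B}$.

There are fewer than $2n$ blocks and at most $C\log n$ meshes, and an entry of a list takes $C\log n$ bits. Therefore, with probability at least $1-C/n$, all the boxes contain $\theta$ and all the states fit into $C_0b(\log n)^{2d+2}$ bits.

**5.1.4. The risk.** Let $E\ge1$ be the smallest number for which (10) holds at the root, at mesh $h_J$, for all the cells near $Q$. By (16), for $u\ge1$,

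$$\mathbb P(E>u)\le2\sum_{z\in\mathbb Z^d}\exp\big(-cu(1+|z-\theta/h_J|)^{1/2}\big)\le Ce^{-cu/2}.$$

Hence $\mathbb E[E^2]\le C$. By Lemma 2, the two risks are at most $Ch_J^{\beta-1}+C/n$ and $Ch_J^\beta+C/n$. Since $h_J^\beta\ge n^{-1/2}$ and $h_J<2H(n)$, the theorem follows. ∎

### 5.2. Proof of Proposition 1

We use the same construction with $S(h)=h^{-\nu_0}$, so that there is only one colour. The only change is that, at mesh $h_j$, the indices $i\le h_j^{-\nu_0}/2$ are ignored. Inequality (15) still holds for the blocks $\{1,\dots,s\}$, so Sections 5.1.2 and 5.1.4 apply with $H(s)=s^{-1/\nu_0}$.

Such a block has nonzero counts only at meshes $h_j>(2s)^{-1/\nu_0}$. At each of them, at most $CB^d$ cells are near the cube in (17). A leaf has at most one nonzero count per mesh. The bound on the size of the states follows. ∎

### 5.3. Proof of Theorem 2

We use the setting of Section 3.2 with $t=B^{-A}$, where $A=\max\{2,(2d+4)/\kappa\}$ if $\kappa>0$, and $A=2$ otherwise. Let $k$ be the smallest integer with $S(h_k)\ge n$. Then $h_k\ge H(n)/2\ge n^{-1/\nu_0}/2$. For large $n$, uniformly in $b$, we thus have

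$$k\le C\log n,\qquad s_k\le n,\qquad w_k\ge1/n,\qquad(2/w_k+1)^d\le n.$$

**5.3.1. A random density.** Let $\zeta:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on $\{|x|\le1/4\}$ and to $0$ outside $\{|x|\le1/2\}$. For $0\le l\le k$ and $z$ in the grid $Q\cap(w_l/8)\mathbb Z^d$, set

$$\rho_l=w_l^{\beta-1}/B,\qquad\psi_{l,z}(x)=\rho_l\,(x-z)\,\zeta\big((x-z)/w_l\big).$$

Let the vectors $v_{l,z}$ be independent and uniform on $Q$, and define

$$F=\varphi e^W,\qquad W=\sum_{l,z}v_{l,z}^T\psi_{l,z}.$$

At a given level $l$, the supports have bounded overlap. The derivatives of order $r\le\ell+1$ of the sum at that level are therefore bounded by $Cw_l^{\beta-r}/B$. By interpolation between the orders $\ell$ and $\ell+1$,

$$\|W\|_\beta+\|D^2W\|_\infty\le C(k+1)/B\longrightarrow0.\tag{19}$$

Consequently, for large $n$ and all values of the coefficients, $F$ is proper and the eigenvalues of $D^2\log F$ lie in $[-3/2,-1/2]$. Its maximizer $\theta(F)$ tends to $0$, $\int F$ tends to $1$, and $f=F/\int F$ tends to $\varphi$ in the norm $\|\cdot\|_\beta$. Since $f(x)\le f(\theta)e^{-|x-\theta|^2/4}$, assumption (H3) ensures that $f\in\mathcal F$.

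Let $z_l(F)$ be the point of the grid of level $l$ closest to $\theta(F)$, with a fixed rule for ties. Thus $|z_l(F)-\theta(F)|\le w_l/16$. If $F'$ differs from $F$ in only one coefficient of level $l$, strong concavity gives

$$|\theta(F')-\theta(F)|\le C\rho_l\le w_l/16.\tag{20}$$

We write $F^{l,z}_v$ for the intensity obtained from $F$ by replacing $v_{l,z}$ with $v\in\mathbb C^d$.

**5.3.2. The information at the mode.** Fix the seed, and set $\eta=1/100$. We prove by induction on $j\le k$ that every block $I$ of length $s_j$ satisfies

$$\mathbb E\,\Gamma_I(F,\theta(F))\le\eta\,h_j^{2\beta}\pi(h_j)=\eta\,\frac{s_j}{S(h_j)}.\tag{21}$$

The expectation is over the coefficients. The variable $\Gamma=\Gamma_I(F,\theta(F))$ is a supremum of continuous functions of them, and so is measurable.

By (12), $\Gamma\le\eta h_j^{2\beta}$. This proves (21) when $\kappa\le0$ or $j=0$. Let now $\kappa>0$ and $j\ge1$. In view of (8), it remains to show that

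$$\mathbb E\,\Gamma\le\eta\,b\,h_j^{2\beta+d}/V(s_j).\tag{22}$$

For $l<j$, let $\Sigma_l$ be the sum of $\Gamma_{I'}(F,\theta(F))$ over the sub-blocks $I'$ of $I$ of length $s_l$. The induction hypothesis gives $\mathbb E\Sigma_l\le s_j/S(h_l)$. By Markov's inequality, (7) and (9),

$$\mathbb P(\Sigma_{l-1}>1)\le C\min\{1,s_j/S(h_l)\}\le Ch_l^{d(\beta-1)}/V(s_j)\qquad(1\le l\le j).\tag{23}$$

Let $\tau(F)$ be the smallest $l<j$ such that $I$ is blind to the family $(F_v^{l,z_l(F)})_v$, and let $\tau(F)=j$ if there is none. For $l<j$, let $\mathcal A_{l,z}$ be the $\sigma$-field generated by all the coefficients except $v_{l,z}$, and set

$$\Omega_{l,z}=\{\tau(F)=l,\ z_l(F)=z\},\qquad U_{l,z}=\{\mathbb P(\Omega_{l,z}\mid\mathcal A_{l,z})>0\}.$$

Conditional expectations given $\mathcal A_{l,z}$ are understood as integrals over $v_{l,z}$. We first show that large values of $\tau$ are unlikely, and then bound the information for each value of $\tau$.

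*Step 1.* We claim that

$$\sum_z\mathbb P(U_{l,z})\le\frac{Ch_l^{d(\beta-1)}}{V(s_j)}\quad(l<j),\qquad\mathbb P(\tau=j)\le\frac{Ch_j^{d}}{V(s_j)}.\tag{24}$$

On $U_{l,z}$, there is an $F'$ which differs from $F$ at most in $v_{l,z}$ and satisfies $\tau(F')=l$ and $z_l(F')=z$. By (20), $|z-\theta(F)|\le w_l/8$. So, for a given $l$, at most $3^d$ of the events $U_{l,z}$ occur together. As $V\le1$, this settles the case $l=0$.

For $l\ge1$, put $z'=z_{l-1}(F')$. Then $|z'-\theta(F)|\le w_{l-1}/8$. For complex $v$ with $|v|\le2$, we have $(F')^{l-1,z'}_v=Fe^{g'}$, where

$$g'=(v-v_{l-1,z'})^T\psi_{l-1,z'}+(v'_{l,z}-v_{l,z})^T\psi_{l,z}.$$

This function is bounded by $Cw_{l-1}^\beta/B$ and vanishes at distance greater than $w_{l-1}$ from $\theta(F)$. It is therefore an $(l-1)$-bump at $\theta(F)$. If we had $\Sigma_{l-1}\le1$, Lemma 5 would give $\tau(F')\le l-1$, a contradiction. Hence $U_{l,z}\subset\{\Sigma_{l-1}>1\}$.

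The same argument with $F'=F$ gives $\{\tau=j\}\subset\{\Sigma_{j-1}>1\}$. Now (24) follows from (23) and $\beta\ge2$.

*Step 2.* We claim that, for $l<j$,

$$\mathbb E\big[\Gamma1_{\Omega_{l,z}}\mid\mathcal A_{l,z}\big]\le CbB^{d+3}\,w_j^{2\beta}\,(w_j/\rho_l)^d\;1_{U_{l,z}}.\tag{25}$$

Fix the other coefficients so that $U_{l,z}$ holds, and write $F_v=F_v^{l,z}$. This family does not depend on $v_{l,z}$, so $I$ is blind to it.

Cover $Q$ by at most $n$ cubes $Q_m$ of a grid of side $w_j$, and set

$$O_m=\{v\in Q:\ z_l(F_v)=z,\ \theta(F_v)\in Q_m\}.$$

For $v\in O_m$, the cutoff in $\psi_{l,z}$ equals $1$ around $\theta(F_v)$. Hence

$$\nabla\log F_0(\theta(F_v))=-\rho_lv.$$

Since $D^2\log F_0$ is bounded, $O_m$ has diameter at most $Cw_j/\rho_l$. The left-hand side of (25) is thus at most

$$C(w_j/\rho_l)^d\sum_{m:\,O_m\ne\emptyset}\ \sup_{v\in O_m}\Gamma_I(F_v,\theta(F_v)).$$

Divide the cubes into $4^d$ classes according to their grid indices modulo $4$. Within a class, $j$-bumps at points of different $Q_m$ have disjoint cubes. Lemma 4 applies to any choice of vectors $v_m\in O_m$ and of bumps $g_m$ at $\theta(F_{v_m})$. It therefore bounds the sum of the suprema over each class by $CbB^{d+3}w_j^{2\beta}$. This proves (25).

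*Step 3.* We have

$$w_j^{2\beta+d}\,\rho_l^{-d}\,h_l^{d(\beta-1)}=B^d\,t^\kappa\,h_j^{2\beta+d},$$

which does not depend on $l$. We sum (25) over $z$ and $l$ with the help of (24). On $\{\tau=j\}$, we use (12), (24) and $t^{2\beta}\le t^\kappa$. This gives

$$\mathbb E\,\Gamma\le C(k+1)B^{2d+3}t^\kappa\;\frac{b\,h_j^{2\beta+d}}{V(s_j)}.$$

The constant does not depend on $j$. By the choice of $t$, the factor before the fraction is at most $C(k+1)/B$, which is less than $\eta$ for large $n$. This proves (22) and completes the induction.

**5.3.3. Conclusion.** Let $\Sigma$ be the sum of $\Gamma_I(F,\theta(F))$ over all the blocks of length $s_k$. By (21), its mean is at most $\eta n/S(h_k)\le\eta$ for every seed. We may therefore fix the coefficients so that the mean of $\Sigma$ over the seed is at most $\eta$.

Write $\theta=\theta(F)$ and $w=w_k$. Define $F'=Fe^g$, where

$$g(x)=\frac{w^\beta}B\Big(1+\frac{x_1-\theta_1}w\Big)\,\zeta\Big(\frac{x-\theta}w\Big)$$

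and the subscript $1$ denotes the first coordinate. This is a real $k$-bump at $\theta$. The bound (19) also holds for $W+g$, so $f'=F'/\int F'$ belongs to $\mathcal F$. Let $\theta'$ and $\mu'$ be the location and the size of its mode.

The gradient of $\log F'$ has length $\rho_k$ at $\theta$ and vanishes at $\theta'$. Moreover, $F'(\theta')\ge F(\theta)e^{w^\beta/B}$, whereas $\int F'\le(1+Cw^{\beta+d}/B)\int F$. Hence

$$|\theta'-\theta|\ge c\,w^{\beta-1}/B,\qquad\mu'-\mu\ge c\,w^\beta/B.\tag{26}$$

Given the seed, the states of the blocks of length $s_k$ are independent, and they determine the output. The $\chi^2$-divergence between their joint laws under $F'$ and $F$ is at most $e^\Sigma-1$. The total variation distance is thus at most $\min\{1,\frac12\sqrt{e^\Sigma-1}\}\le\sqrt\Sigma$. Its mean over the seed is at most $1/10$.

Some leaf receives an empty sequence with probability at most $ne^{-B/2}=o(1)$. Conditionally on the contrary, the observations used by the leaves are independent with density $f$, or $f'$. In the original model, the laws of $(\hat\theta,\hat\mu)$ under $f$ and $f'$ are therefore at total variation distance at most $1/3$ for large $n$.

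It follows that each of the two estimators errs by at least half the corresponding separation in (26), with probability at least $1/3$, under one of $f$ and $f'$. Since $w\ge B^{-A}H(n)/2$, the theorem is proved. ∎

### 5.4. Proof of Corollary 1

If $\kappa\le0$, then $H_b(n)=n^{-1/\nu}$ for all $b$. If $\kappa>0$, Lemma 1 gives $a_i/\nu_i\le1/\kappa$, and so

$$H_1(n)=n^{-1/\nu},\qquad u^{-1/\kappa}H_b(n)\le H_{ub}(n)\le H_b(n)\quad(u\ge1).$$

Parts 1 and 2 now follow from Theorem 2, and from Theorem 1 applied with $b/(C_0(\log n)^{2d+2})$ in place of $b$.

For Part 3, we have $H_{n^\gamma}(n)=n^{-\inf_i(1+\gamma a_i)/\nu_i}$. The infimum equals $1/\nu_0$ if and only if $\nu_i-\nu_0\le\gamma\nu_0a_i$ for all $i$. For $i=1$, this reads $\gamma\ge d\kappa/\nu_0^2$. By (5),

$$\nu_{i+1}-\nu_0=(\nu_1-\nu_0)+\frac d{\nu_0}\cdot\frac{d(\beta-1)}{\nu_i}\,(\nu_i-\nu_0).$$

Since $d<\nu_0$, induction gives $\nu_i-\nu_0\le a_i(\nu_1-\nu_0)$. The condition for $i=1$ therefore implies all the others. ∎
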